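# Bounding the Loss of H-Step Greedy Policies with a Constant Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that looks $H$ steps ahead relies on a model for the near future and on a learned value function for the rest. Bhardwaj, Choudhury and Boots bounded its loss when both are inaccurate, by comparing the distributions of true and simulated trajectories. We give a shorter proof in which the model is compared with the true system over a single transition only. The key observation is that model error can be absorbed by shifting the true value functions by one constant. The theorem then follows from monotonicity of the Bellman operator, as it does for an exact model. The proof needs no additional assumptions and removes the linear growth in $H$ from the original bound.

## 1 Introduction

Model-Predictive Control (MPC) and reinforcement learning (RL) are often combined by using a learned value function as the terminal cost of a finite-horizon planner. When the model is exact, the effect of value error is well understood, both for one-step lookahead (Singh & Yee, 1994) and for longer horizons (Sun et al., 2018; Lowrey et al., 2019). In practice the model is biased as well. Theorem 3.1 of Bhardwaj et al. (2021) accounts for both errors.

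Their proof rests on an $H$-step version of the simulation lemma (Kearns & Singh, 2002). It introduces a third MDP to separate cost error from transition error, and expands the difference in returns over all trajectories. It then uses the fact that the two trajectory distributions are within $\alpha H$ in $\ell_1$, which takes an argument of its own (Efroni et al. (2020) give the induction for state distributions). The lemma is finally applied twice, inside a three-term decomposition of the loss.

Related analyses also follow the error as it builds up along a rollout. Sikchi et al. (2021) prove a variant for exact rewards, later adapted by Lin et al. (2025), in which step $t$ is charged $t$ times the model error. Xiao et al. (2019) interpolate between true and simulated rollouts. Lobel & Parr (2024) track the overlap of the two state distributions.

We show that the theorem does not require this bookkeeping. For a suitable constant $b$, the true cost-to-go minus $b$ is a lower barrier for the model's Bellman recursion, and the true cost-to-go plus $b$ is an upper barrier. The same $b$ works at every step, so monotonicity carries both barriers across the horizon.

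The tools are classical. Our one-transition estimate is the one in the recursive proof of the simulation lemma (Jiang, 2018, reproduced by Lobel & Parr, 2024). That proof is the closest earlier argument, and $b$ is the fixed point of its recursion. Monotonicity and constant shifts are standard in dynamic programming (Bertsekas, 2022). Our last step is that of Singh & Yee (1994), which Bhardwaj et al. also use.

In summary, this note contributes:

**1.** A proof of the full theorem from one elementary lemma and one chain of inequalities, with no trajectory distributions and no auxiliary MDP.

**2.** A simpler and sharper form of the bound, obtained from the same proof.

## 2 Preliminaries

### 2.1 Reinforcement Learning

Let $\mathcal M$ be an MDP with transition kernel $P$, costs $c(s,a)\in[c_{\min},c_{\max}]$ and discount factor $\gamma\in(0,1)$. We write $V^\pi$ for the expected discounted cost of a policy $\pi$ in $\mathcal M$. Let $\pi^*$ be a stationary optimal policy, with value functions $V^*$ and $Q^*$, and suppose $V_{\min}\le V^*\le V_{\max}$. No other value function is assumed to lie in this interval. On uncountable spaces, all functions and policies are taken to be measurable.

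The *span* of a bounded function is $\operatorname{sp}(f)=\sup f-\inf f$. A decision rule $\pi(\cdot\mid s)$ defines the Bellman backup

$$
(T_\pi f)(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\big[c(s,a)+\gamma\,(Pf)(s,a)\big],
\qquad (Pf)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}[f(s')].
$$

We have $T_{\pi^*}V^*=V^*$. Backups are *monotone*: for any constant $k$, of either sign,

$$
f\le g+k\quad\Longrightarrow\quad T_\pi f\le T_\pi g+\gamma k. \tag{1}
$$

### 2.2 Model-Predictive Control

The planner uses a model $\hat{\mathcal M}$ with kernel $\hat P$ and costs $\hat c$. Its backups $\hat T_\pi$ also satisfy (1). A learned $\hat Q$ supplies the terminal cost $\hat V(s)=\inf_a\hat Q(s,a)$.

A *plan* is a sequence $\sigma=(\pi_0,\dots,\pi_{H-1})$ of decision rules. We write $T_\sigma=T_{\pi_0}\cdots T_{\pi_{H-1}}$ and define $\hat T_\sigma$ likewise, so the predicted cost of $\sigma$ from $s$ is $(\hat T_\sigma\hat V)(s)$.

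At a state $s$, the *$H$-step greedy policy* $\hat\pi$ picks a plan $\sigma$ of least predicted cost, executes it for $H$ steps, and starts over. For that state and plan,

$$
(\hat T_\sigma\hat V)(s)\le(\hat T_{\pi^*}^H\hat V)(s), \tag{2}
$$

$$
V^{\hat\pi}(s)=(T_\sigma V^{\hat\pi})(s). \tag{3}
$$

These are the two properties of $\hat\pi$ used in the proof of Bhardwaj et al. (2021), and we use no others. In particular, we cover any stationary policy whose predicted $H$-step cost is everywhere at most that of $\pi^*$. A controller that discards its plan after the first action is a different policy, and the original bound can fail for it (Appendix A.2).

## 3 Absorbing Model Bias in a Constant

The ranges of the costs and values enter through one number,

$$
D=\frac{1-\gamma^{H-1}}{1-\gamma}\,(c_{\max}-c_{\min})+\gamma^{H-1}(V_{\max}-V_{\min}).
$$

It bounds the span of any function obtained from $V^*$ by $H-1$ true backups, because $\operatorname{sp}(T_\pi f)\le c_{\max}-c_{\min}+\gamma\operatorname{sp}(f)$.

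**Theorem 3.1** (Proof in Appendix A.1). *Suppose that for all $(s,a)$,*

$$
\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le\alpha,\qquad
|\hat c(s,a)-c(s,a)|\le\alpha,\qquad
|\hat Q(s,a)-Q^*(s,a)|\le\epsilon .
$$

*Then for every $H\ge1$, the $H$-step greedy policy satisfies*

$$
\|V^{\hat\pi}-V^*\|_\infty\le\frac{2\alpha+\gamma\alpha D}{1-\gamma}+\frac{2\gamma^H\epsilon}{1-\gamma^H}. \tag{4}
$$

*In particular, $\|V^{\hat\pi}-V^*\|_\infty$ is at most*

$$
2\left(\frac{\gamma(1-\gamma^{H-1})}{(1-\gamma^H)(1-\gamma)}\,\alpha H\,\frac{c_{\max}-c_{\min}}2
+\frac{\gamma^H\alpha H}{1-\gamma^H}\,\frac{V_{\max}-V_{\min}}2
+\frac{\alpha}{1-\gamma}+\frac{\gamma^H\epsilon}{1-\gamma^H}\right). \tag{5}
$$

Bound (5) is the theorem of Bhardwaj et al. (2021). For $H=1$ the two bounds agree and give their one-step result. For $\alpha=0$ both reduce to the exact-model rate of Sun et al. (2018).

The first term of (4) is the distance $2b$ between the two barriers. Since $D$ is a convex combination of $(c_{\max}-c_{\min})/(1-\gamma)$ and $V_{\max}-V_{\min}$, this term stays bounded as $H$ grows, as does the model term of Sikchi et al. (2021). The linear growth in (5) therefore comes from comparing whole trajectories, and is not a property of the policy.

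## 4 Conclusion

We proved the performance bound for $H$-step greedy policies by turning model error into a constant shift of the true value functions. Once that is done, the argument for an exact model applies almost unchanged. A natural next step is to let the shift depend on the state, which would suit models that are accurate only in part of the state space.

## A Appendix

### A.1 Proofs

Assume the hypotheses of Theorem 3.1. Taking infima over actions gives $\|\hat V-V^*\|_\infty\le\epsilon$. The shift is

$$
b=\frac{\alpha+\gamma\alpha D/2}{1-\gamma}.
$$

#### A.1.1 Bound for a Single Backup

**Lemma A.1.** *If $\operatorname{sp}(f)\le D$, then for every decision rule $\pi$,*

$$
T_\pi f-b\le\hat T_\pi(f-b)\qquad\text{and}\qquad\hat T_\pi(f+b)\le T_\pi f+b .
$$

*Proof.* Let $m=(\sup f+\inf f)/2$. Then $|(P-\hat P)f|=|(P-\hat P)(f-m)|\le\alpha D/2$, so

$$
|T_\pi f-\hat T_\pi f|\le\alpha+\gamma\alpha D/2=(1-\gamma)b .
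$$

Both claims now follow from $\hat T_\pi(f\pm b)=\hat T_\pi f\pm\gamma b$. ∎

#### A.1.2 Bound for the H-Step Greedy Policy

**Proof of Theorem 3.1.** Fix a state $s$ and let $\sigma=(\pi_0,\dots,\pi_{H-1})$ be the plan chosen there. Define its true cost-to-go by $u_H=V^*$ and $u_t=T_{\pi_t}u_{t+1}$.

For $1\le t\le H$, the identity $V^*=T_{\pi^*}^{t-1}V^*$ shows that $u_t$ is obtained from $V^*$ by exactly $H-1$ true backups. Hence $\operatorname{sp}(u_t)\le D$, and Lemma A.1 gives

$$
u_t-b\le\hat T_{\pi_t}(u_{t+1}-b)\quad(0\le t<H),
\qquad
\hat T_{\pi^*}(V^*+b)\le V^*+b. \tag{6}
$$

By monotonicity (1), at the state $s$,

$$
\begin{aligned}
u_0-b&\le\hat T_\sigma(V^*-b)&&\text{by (6)}\\
&\le\hat T_\sigma\hat V+\gamma^H(\epsilon-b)&&\text{since }V^*\le\hat V+\epsilon\\
&\le\hat T_{\pi^*}^H\hat V+\gamma^H(\epsilon-b)&&\text{by (2)}\\
&\le\hat T_{\pi^*}^H(V^*+b)+2\gamma^H(\epsilon-b)&&\text{since }\hat V\le V^*+\epsilon\\
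&\le V^*+b+2\gamma^H(\epsilon-b)&&\text{by (6).}
\end{aligned}
$$

Let $L=\|V^{\hat\pi}-V^*\|_\infty$, which is finite because costs are bounded. By (3) and (1), $V^{\hat\pi}(s)\le u_0(s)+\gamma^HL$. Therefore

$$
0\le V^{\hat\pi}(s)-V^*(s)\le2(1-\gamma^H)b+2\gamma^H\epsilon+\gamma^HL .
$$

Taking the supremum over $s$ gives $L\le2b+2\gamma^H\epsilon/(1-\gamma^H)$, which is (4).

Finally, $1-\gamma^H\le H(1-\gamma)$, so $\gamma\alpha D/(1-\gamma)\le\gamma\alpha HD/(1-\gamma^H)$. Substituting the definition of $D$ gives (5). ∎

**Remark.** The planner may instead score the terminal state with an action drawn from the policy being evaluated, by a rule $\pi_H$. The proof is the same. In the second line of the chain, replace $\hat V$ by $\mathbb E_{a\sim\pi_H}\hat Q(\cdot,a)$, which is at least $V^*-\epsilon$. In the third, replace it by $\mathbb E_{a\sim\pi^*}\hat Q(\cdot,a)$, which is at most $V^*+\epsilon$.

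### A.2 Replanning at Every Step

This example is not needed for the proof. It shows that for $H\ge2$, bound (5) does not extend to a controller that executes only the first action of each plan.

Take states $0,1,\dots,H$, an exact model ($\alpha=0$) and $\epsilon>0$. Choose $x$ with

$$
2\gamma^H\epsilon\,\frac{1-\gamma}{1-\gamma^H}<x<2\gamma^H\epsilon .
$$

At state $0$ the agent can wait at cost $x$, or move to state $1$ for free. Each state $i\ge1$ leads to $\min(i+1,H)$ for free. Thus $V^*=0$. Let $\hat Q=Q^*+\epsilon$ at state $H$ and $\hat Q=Q^*-\epsilon$ elsewhere.

From state $0$, leaving at once has predicted cost $\gamma^H\epsilon$. Waiting once and then leaving has predicted cost $x-\gamma^H\epsilon$, which is smaller. Every optimal plan therefore begins by waiting, and a controller that replans at each step waits forever. Its loss $x/(1-\gamma)$ exceeds $2\gamma^H\epsilon/(1-\gamma^H)$, the value of (5) at $\alpha=0$.

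The classical exact-model bound for that controller is $2\gamma^H\epsilon/(1-\gamma)$ (Bertsekas, 2019). The better denominator $1-\gamma^H$ is the benefit of periodic policies identified by Scherrer & Lesner (2012). Sikchi et al. (2021) likewise analyze a policy that does not replan within the horizon.
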